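# Learning the Entire Law of a Random Distribution From Samples of Fixed Size, for Flat Wasserstein Manifolds of Positive Analytic Densities on Compact Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study manifold learning for one-dimensional distributions that are seen only through $N$ observations each. Existing theory lets $N$ diverge, and for fixed $N$ even the Wasserstein barycenter is in general not identifiable. We show that the flatness assumption behind Wasserstein multidimensional scaling removes this obstacle for compactly parametrized families of densities that are positive and analytic on compact intervals. A fixed $N$ then determines the entire law of the random distribution: no other law, flat or not, produces the same data. Neither the family nor the law of its parameters needs to be known. It suffices that $N\ge p^2+p+8$, and $N\ge 2p$ is necessary in the worst case. Here $p$ is an order of vanishing at an endpoint, which under a Wronskian condition is at most $m+1$ for an $m$-dimensional family. For distributions with bounded support on one geodesic and an atomless parameter, ten observations suffice without any smoothness. The key step is an algebraic result on the Taylor coefficients of the inverse of a polynomial. As consequences, the dimension, the law of the Euclidean representation and the map back to distributions can be estimated consistently with $N$ fixed, and regression relations with distributional predictors are identified. We do not obtain rates of convergence.

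**Keywords:** completeness, distributional data analysis, global Fréchet regression, identifiability, Lagrange inversion, sparse sampling

## 1. Introduction

In many studies the natural description of a subject is a probability distribution (Petersen et al. 2022). Such distributions are rarely observed. Instead, each of $n$ subjects contributes $N$ draws from its own distribution. Often $n$ can be increased while $N$ cannot, as in viral sequencing studies with few sequences per participant (Peng et al. 2026).

Manifold learning offers a way to discover a parametric family in such data without postulating one. Wassmap (Hamm et al. 2023; Cloninger et al. 2025) applies multidimensional scaling (MDS) to Wasserstein distances. It assumes that the family is flat, that is, isometric to a subset of Euclidean space. Gajardo and Müller (2026) supplied the map from the Euclidean representation back to distributions, using global Fréchet regression (Petersen and Müller 1919 is not the source; see Petersen and Müller 2019), and applied it to distributional regression. They first reconstruct each distribution from its own sample. Accordingly, their Theorem 2 requires $N$ to grow faster than $n^3$, and their Corollary 3 for bounded supports requires $N\to\infty$.

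Recent results suggest that some growth is unavoidable. Peng et al. (2026) showed that the barycenter is not identifiable for bounded $N$, and restored identifiability through parametric models for the random values of the distribution function. For positive densities of Hölder smoothness $\beta$, Bourarach et al. (2026) found that the minimax risk for the barycenter and the quantile covariance is of order $n^{-1/2}+N^{-1-\beta}+\{N\log(2n)\}^{-(1+\beta)/2}$. This does not vanish for fixed $N$. Moreover, manifold learning asks for much more than two moments. The shape of the family, its clusters and its relation to other variables depend on the entire law of the random distribution.

Identification of this law is also the subject of work on mixtures with grouped observations. A mixture of $K$ components needs $2K-1$ observations per group in the worst case (Vandermeulen and Scott 2019). A continuous population on a family that is affine in the densities is not identified by any fixed number (Bergenstråhle et al. 2026, Proposition 1). Positive results for continuous populations use special structure, as in the location model of Kotlarski (1967), or assume that an integral operator is injective, a property known as completeness (Hu and Schennach 2008; Arellano and Bonhomme 2016; Bergenstråhle et al. 2026, Proposition 2). Completeness is hard to verify when the family is unknown. In this paper we derive it from flatness.

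Our contributions are the following. First, for flat families of positive analytic densities on compact intervals, we show that an explicit finite $N$ determines the law of the random distribution among all laws. The law of the latent parameter is arbitrary on a compact set, so that curved manifolds inside a flat are included. For two-dimensional families that satisfy a Wronskian condition, $N=20$ suffices, and $N=12$ suffices if the support is common.

Second, we prove the underlying completeness theorem. It rests on a spanning property of the coefficients in Lagrange inversion, for which we know of no earlier source.

Third, we show that $N$ must grow with the dimension in the worst case and that flatness cannot be dropped. For geodesics with bounded supports and an atomless parameter, we show that $N=10$ suffices without smoothness.

Fourth, in these settings we obtain consistent manifold learning and identification of distributional regression with $N$ fixed.

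Section 2 contains the main results, and Section 3 treats geodesics and lower bounds. Estimation and regression follow in Sections 4 and 5, and limitations are discussed in Section 6. Proofs are in the appendices.

## 2. Flat Wasserstein Manifolds and Samples of Fixed Size

### 2.1 Preliminaries

Let $\nu$ be a random probability measure on $\mathbb R$ with law $\Pi$. Given $\nu$, let $Y_1,\dots,Y_N$ be independent draws from $\nu$. Their joint law is

$$\mu_N(\Pi)=\int \nu^{\otimes N}\,d\Pi(\nu).$$

We say that $\Pi$ is *determined by $N$ observations* if $\mu_N(\Pi')=\mu_N(\Pi)$ implies $\Pi'=\Pi$. Here $\Pi'$ ranges over all laws of random probability measures on $\mathbb R$.

The 2-Wasserstein distance $d_{\mathcal W_2}$ is the $L^2(0,1)$ distance between quantile functions. An isometry from a subset of $\mathbb R^m$ into a Hilbert space is the restriction of an affine map. For bounded supports, the isometry condition of Gajardo and Müller (2026) therefore takes the following form.

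**(A1)** There are a compact set $\Theta\subset\mathbb R^m$ and bounded functions $Q_0,\phi_1,\dots,\phi_m$, with the $\phi_j$ linearly independent in $L^2(0,1)$, such that

$$Q_\theta=Q_0+\theta_1\phi_1+\dots+\theta_m\phi_m,\qquad \theta\in\Theta,$$

is the quantile function of a distribution $\nu_\theta$. Furthermore, $\nu=\nu_\theta$ for a random $\theta\in\Theta$ with positive definite covariance matrix.

None of $m$, $\Theta$, $Q_0$, the $\phi_j$ or the law of $\theta$ is assumed known. We use two regularity conditions.

**(A2)** For every $\theta\in\Theta$, $Q_\theta$ is infinitely differentiable on $[0,1]$ and $Q_\theta'>0$ on $[0,1]$.

Thus $\nu_\theta$ has a smooth positive density $f_\theta$ on its support $[Q_\theta(0),Q_\theta(1)]$, which may vary with $\theta$. Let $\mathcal E$ be the linear span of the functions $Q_\theta-Q_\theta(0)$, $\theta\in\Theta$, and let $d=\dim\mathcal E\le m+1$.

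**(A3)** Every nonzero element of $\mathcal E$ has a zero of finite order at $u=0$. The largest such order is denoted by $p$.

Functions with distinct orders are linearly independent, so the largest order exists. Condition (A3) is automatic if the densities in (A2) are real analytic on their closed supports. It also holds if a basis $w_1,\dots,w_d$ of $\mathcal E$ satisfies the Wronskian condition

$$\det\big[w_i^{(j)}(0)\big]_{i,j=1}^d\ne0, \tag{1}$$

in which case $p=d\le m+1$.

### 2.2 Identification

**Theorem 1** *Under (A1)–(A3), $\Pi$ is determined by $N$ observations whenever*

$$N\ge p^2+p+8.$$

*If all $\nu_\theta$ have the same support, $N\ge p^2+p$ suffices. In particular, under (A1), (A2) and (1), it suffices that $N\ge (m+1)(m+2)+8$, or that $N\ge(m+1)(m+2)$ for a common support.*

The assumptions concern only the true law. A competing law may be nonsmooth, curved or infinite-dimensional.

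**Example 1** Let $Q_\theta=\theta_1+\theta_2Q^*$ with $\theta_2>0$ be a location-scale family whose unknown template $Q^*$ is smooth with positive derivative on $[0,1]$. Then $p=1$, and ten observations determine $\Pi$. Location and scale may be dependent.

**Example 2** Let $t$ be uniform on $[0,2\pi]$, and let the quantile function of $\nu$ be

$$u+\tfrac14u(1-u)(\cos t+e^u\sin t).$$

These distributions form a closed curve in a flat with $m=2$, $p=3$ and common support $[0,1]$. Replacing the law of $t$ by the uniform law on three equally spaced angles leaves the barycenter and the covariance unchanged, so these summaries cannot tell a curve from three clusters. By Theorem 1, twelve observations determine both the curve and the law on it.

### 2.3 Completeness

Theorem 1 follows from the next result.

**Theorem 2** *Assume (A1)–(A3) and let $r=(p^2+p+6)/2$, or $r=(p^2+p-2)/2$ if the support is common. If a finite signed measure $g$ on $\Theta$ satisfies $\int\nu_\theta^{\otimes r}\,dg(\theta)=0$, then $g=0$.*

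The mechanism is as follows. Flatness makes the Taylor coefficients of $Q_\theta$ affine in $\theta$. A single observation gives linear access to the distribution function, which is the inverse of $Q_\theta$, and its Taylor coefficients involve polynomials of arbitrarily high degree. With $r$ observations one can form products of $r$ such coefficients. We need these products to span a dense space while $r$ stays fixed. This reduces to a statement about polynomials.

**Proposition 1** *Let $R(u)=u+a_2u^2+\dots+a_pu^p$ with indeterminate coefficients, and let $G(x)=\sum_{k\ge1}c_kx^k$ be its compositional inverse, so that $c_1=1$. Every polynomial in $a_2,\dots,a_p$ is a real linear combination of products $c_{k_1}\cdots c_{k_s}$ with $s=p(p-1)/2$ factors.*

It is elementary that the $c_k$ generate the polynomial ring. The content of Proposition 1 is that the number of factors does not depend on the degree of the polynomial being represented.

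## 3. Geodesics and Limits of Identification

When $m=1$, the distributions lie on a Wasserstein geodesic. In this case (A2) and (A3) can be dropped if the parameter has no atoms.

**Theorem 3** *Suppose that (A1) holds with $m=1$ and that the law of $\theta$ has no atoms. Then $\Pi$ is determined by ten observations.*

In general the sample size must depend on the family, and low dimension without flatness is not enough. The next result adapts a standard moment matching construction (Vandermeulen and Scott 2019; Bourarach et al. 2026).

**Proposition 2** *(a) For every $p\ge2$ there is a law satisfying (A1)–(A3) with order $p$, dimension $m=p-1$ and analytic densities on $[0,1]$ that is not determined by $2p-1$ observations.*

*(b) There is a law on a one-parameter analytic family of positive analytic densities on $[0,1]$ that is not determined by any finite number of observations.*

For a common support, the smallest $N$ that works for all families of order $p$ therefore lies between $2p$ and $p^2+p$.

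## 4. Fréchet-Wasserstein Manifold Learning With Fixed Sample Sizes

Suppose that all supports lie in a known compact interval $I$. Let $\bar Q$ be the mean quantile function under $\Pi$, and let $e_1,\dots,e_m$ be an orthonormal basis of the range of the quantile covariance operator. Up to an orthogonal transformation, the population MDS representation of $\nu$ is

$$\eta(\nu)=\big(\langle Q_\nu-\bar Q,e_j\rangle\big)_{j=1}^m .$$

The inverse map $\nu_\oplus(\eta)$ is the global Fréchet regression of $\nu$ on these components. Its quantile function is the $L^2$ projection of $\bar Q+\sum_j\eta_je_j$ onto the closed convex set of quantile functions with values in $I$ (Petersen and Müller 2019).

We observe $n$ independent blocks with law $\mu_N(\Pi)$ and write $\hat\mu_n$ for their empirical measure on $I^N$. For fixed $N$, weighted averages of the empirical quantile functions remain step functions on a fixed grid. We therefore fit the law of the blocks directly. Enumerate the monomials on $I^N$ as $h_1,h_2,\dots$, each scaled to have supremum norm one, and put

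$$\Delta^2(\mu,\mu')=\sum_{l\ge1}2^{-l}\Big(\int h_l\,d\mu-\int h_l\,d\mu'\Big)^2 .$$

Among the laws $\Pi'$ of random distributions on $I$ with $\Delta(\mu_N(\Pi'),\hat\mu_n)\le n^{-1/4}$, let $\hat\Pi_n$ be one whose quantile covariance operator has the smallest rank, and call this rank $\hat m$. If there is no such law, choose $\hat\Pi_n$ arbitrarily. Define $\hat\eta$ and $\hat\nu_\oplus$ from $\hat\Pi_n$ as above.

**Corollary 1** *Under the conditions of Theorem 1 or Theorem 3, fix $N$ at or above the stated bound. Almost surely as $n\to\infty$, $\hat\Pi_n$ converges weakly to $\Pi$, and $\hat m=m$ eventually. After suitable orthogonal transformations of the coordinates, the law of $\hat\eta$ under $\hat\Pi_n$ converges weakly to the law of $\eta$ under $\Pi$, and for every $B>0$,*

$$\sup_{\|\eta\|_2\le B}d_{\mathcal W_2}\big(\hat\nu_\oplus(\eta),\nu_\oplus(\eta)\big)\to0 .$$

## 5. Distributional Regression With Fixed Sample Sizes

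Let $Z$ be a response or covariate with values in a Polish space. Suppose that $Y_1,\dots,Y_N$ are independent draws from $\nu$ conditionally on $(\nu,Z)$. The individual predictors $\nu$ cannot be estimated consistently, so regression of $Z$ on $\nu$ is an errors-in-variables problem.

**Corollary 2** *Under the conditions of Theorem 1 or Theorem 3, with $N$ at or above the stated bound, the law of $(Y_1,\dots,Y_N,Z)$ determines the law of $(\nu,Z)$ among all models with this sampling structure. If two random distributions each satisfy these conditions and are observed through conditionally independent samples, the joint law of the samples determines the joint law of the distributions.*

In particular, scalar-on-distribution and distribution-on-distribution regression functions are identified, without a linear model for either.

## 6. Discussion

Flatness was introduced in Wasserstein manifold learning so that MDS would recover Euclidean coordinates. Our results show that, under (A2) and (A3), it also makes the population learnable from samples that are too small to estimate any of its members consistently.

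There are several limitations. Condition (A2) excludes unbounded supports and densities that vanish at an endpoint. The order $p$ is finite for analytic families but is not bounded in terms of $m$ unless a condition such as (1) holds. For $m\ge2$ we do not know whether a bound in terms of $m$ alone holds for all flat families. We also leave open the gap between $2p$ and $p^2+p$.

The estimator in Section 4 establishes consistency but is not offered as a practical algorithm. The proof of identification uses derivatives of all orders at an endpoint, so estimation may be severely ill-posed. Rates of convergence, approximately flat families and multivariate distributions require further work.

## Appendix A. Coefficients of Inverse Polynomials

We write $\operatorname{Res}$ for the coefficient of the power $-1$ in a formal Laurent series. We use two standard facts (Gessel 2016): derivatives have residue zero, and $\operatorname{Res}H(u)=\operatorname{Res}H(G(x))G'(x)$ whenever $G(x)=x+O(x^2)$. Identity (3) below is an instance of classical Hermite reduction, with multipliers taken from the Bézout matrix.

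**Proof of Proposition 1.** Give $a_j$ weight $j-1$ in $\mathcal R_p=\mathbb R[a_2,\dots,a_p]$. Replacing $R(u)$ by $R(tu)/t$ shows that $c_k$ is homogeneous of weight $k-1$. The span of the products is thus a graded subspace. By duality it suffices to prove the following claim.

*If $L$ is a nonzero linear functional on $\mathcal R_p$ that vanishes on all homogeneous polynomials of sufficiently large weight, then $L$ is nonzero on some product of $p(p-1)/2$ coefficients $c_k$.*

We use induction on $p$. For $p=1$, the ring is $\mathbb R$ and the empty product is $1$. Let $p\ge2$, and for $0\le j\le p-2$ and $k\ge1$ define

$$\rho_{j,k}=\operatorname{Res}\,u^jR(u)^{-k}=\operatorname{Res}\,G(x)^jG'(x)x^{-k}=\frac{k}{j+1}\,[x^k]\,G(x)^{j+1}. \tag{2}$$

This is homogeneous of weight $k-j-1$, and $\rho_{0,1}=1$. It is a linear combination of products of $j+1$ coefficients. Since $c_1=1$, it is also a linear combination of products of exactly $p-1$ coefficients.

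We next derive a relation between the $\rho_{j,k}$. The polynomial $T=pR-uR'$ has degree at most $p-1$ in $u$. For given $j$, write

$$R'=u^{p-1-j}A+A_0,\qquad T=u^{p-1-j}B+B_0,$$

where $A_0$ and $B_0$ have degree at most $p-2-j$. Then $A$ has degree $j$ and leading coefficient $pa_p$, and $B$ has degree at most $j$. The polynomial

$$C=pAR-(uA+B)R'=AT-BR'=AB_0-BA_0$$

has degree at most $p-2$. All of these polynomials have coefficients in $\mathcal R_p$. Multiplying by $R^{-k-1}$ and using that $\{(uA+B)R^{-k}\}'$ has residue zero gives

$$\operatorname{Res}\,\big\{pA-k^{-1}(uA+B)'\big\}R^{-k}=\operatorname{Res}\,CR^{-k-1}.$$

The polynomial in braces has degree $j$, with leading coefficient $p\{p-(j+1)/k\}a_p$. Hence there are $b_i,b_i'\in\mathcal R_p$, depending on $j$ and $k$, such that

$$p\Big(p-\frac{j+1}{k}\Big)a_p\,\rho_{j,k}=\sum_{i<j}b_i\,\rho_{i,k}+\sum_{i=0}^{p-2}b_i'\,\rho_{i,k+1}. \tag{3}$$

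The numerical factor on the left is nonzero because $j+1\le p-1$.

Now consider the ideal

$$\mathcal J=\{b\in\mathcal R_p:\ L(bh)=0\text{ for all }h\in\mathcal R_p\}.$$

It does not contain $\rho_{0,1}=1$, but it contains all homogeneous polynomials of large weight. There is therefore a largest $k$ such that $\rho_{j,k}\notin\mathcal J$ for some $j\le p-2$. For this $k$, take the smallest such $j$. Every term on the right of (3) lies in $\mathcal J$, so $a_p\rho_{j,k}\in\mathcal J$.

It follows that $L'(h)=L(\rho_{j,k}h)$ is a nonzero functional that vanishes on $a_p\mathcal R_p$ and in all large weights. It descends to $\mathcal R_p/(a_p)=\mathcal R_{p-1}$. Under this quotient the $c_k$ become the coefficients of the inverse of $u+a_2u^2+\dots+a_{p-1}u^{p-1}$. By induction, $L'$ is nonzero on a product of $(p-1)(p-2)/2$ coefficients. Expanding $\rho_{j,k}$ by (2), we find that $L$ is nonzero on a product of $(p-1)(p-2)/2+p-1=p(p-1)/2$ coefficients. ∎

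## Appendix B. Auxiliary Results and Proofs

Under (A2), write $y_0=Q_\theta(0)$ and $y_1=Q_\theta(1)$. Values and derivatives of $f=f_\theta$ at these points are taken from inside the support. Since $\Theta$ spans $\mathbb R^m$ affinely, $Q_0$ and the $\phi_j$ are smooth. By compactness, $Q_\theta'$ is uniformly bounded away from zero, and each derivative of $f_\theta$ is bounded on $[y_0,y_1]$ uniformly in $\theta$.

The first lemma shows that four additional observations allow one to condition on the support.

**Lemma 1** *Assume (A1) and (A2). Let $b\ge0$ be an integer and let $g$ be a finite signed measure with $\int\nu_\theta^{\otimes(b+4)}dg=0$. Then for all $0\le h\le b$, all $k_1,\dots,k_h\ge0$ and all continuous $\xi$,*

$$\int \xi(y_0,y_1)\,f(y_0)^2f(y_1)^2\prod_{j=1}^h f^{(k_j)}(y_0)\,dg(\theta)=0 .$$

**Proof.** By taking marginals we may assume $h=b$. At a point $x<x_1<\dots<x_{b+2}<z$, a version of the density of $\int\nu_\theta^{\otimes(b+4)}dg$ is

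$$\int 1\{y_0<x,\ z<y_1\}\,f(x)f(x_1)\cdots f(x_{b+2})f(z)\,dg .$$

This vanishes almost everywhere. Any ordered point is a limit of points at which it vanishes and which have smaller first and larger last coordinates. Along such a sequence the indicators converge, so by dominated convergence the integral vanishes at every ordered point.

The indicator does not involve $x_1,\dots,x_{b+2}$. We may therefore differentiate in these variables, and then let $x_1,\dots,x_{b+1}\downarrow x$ and $x_{b+2}\uparrow z$. For all $x<z$ and all $l_j\ge0$ this gives

$$\int 1\{y_0<x,\ z<y_1\}\,f(x)\Big\{\prod_{j=1}^{b+1}f^{(l_j)}(x)\Big\}f^{(l_{b+2})}(z)f(z)\,dg=0. \tag{4}$$

Put $H=f^2\prod_{j=1}^bf^{(k_j)}$ and $K=f^2$. Every term of $H$, $H'$, $K$ and $K'$ retains an undifferentiated factor $f$. Let $\chi$ and $\omega$ be smooth and compactly supported, with the support of $\chi$ strictly to the left of that of $\omega$. By (4) and Fubini's theorem,

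$$0=\int\!\!\iint 1\{y_0<x,\ z<y_1\}(\chi H)'(x)(\omega K)'(z)\,dx\,dz\,dg=-\int\chi(y_0)\omega(y_1)H(y_0)K(y_1)\,dg .$$

The image of the measure $H(y_0)K(y_1)\,dg$ under $(y_0,y_1)$ is carried by the open half-plane $\{y_0<y_1\}$. The last display shows that it vanishes near every point of that half-plane. Hence it is zero. ∎

We now introduce coordinates for the shape of $\nu_\theta$. Under (A3), let $S$ be the set of orders of vanishing at zero of the nonzero elements of $\mathcal E$. Then $1\in S$ and $\max S=p$, and $\mathcal E$ has a basis $v_j(u)=u^j+O(u^{j+1})$, $j\in S$. For $\alpha=(\alpha_j)_{j\in S\setminus\{1\}}$, put

$$q_\alpha=v_1+\sum_{j\in S\setminus\{1\}}\alpha_jv_j,\qquad \ell(\alpha)=q_\alpha(1).$$

The function $\ell$ is affine. Let $\gamma_k(\alpha)$ be the coefficient of $x^k$ in the formal inverse of the Taylor series of $q_\alpha$ at zero. It is a polynomial in $\alpha$, and $\gamma_1=1$.

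Define $\alpha=\alpha(\theta)$ by $(Q_\theta-y_0)/Q_\theta'(0)=q_\alpha$. Then $\ell(\alpha)=(y_1-y_0)/Q_\theta'(0)>0$, and

$$Q_\theta=y_0+(y_1-y_0)\frac{q_\alpha}{\ell(\alpha)},\qquad \frac{(y_1-y_0)^k}{k!}f^{(k-1)}(y_0)=\ell(\alpha)^k\gamma_k(\alpha). \tag{5}$$

The second identity follows by inverting the first. In particular, $\theta\mapsto(y_0,y_1,\alpha)$ is continuous and injective. Let $\mathcal V_b$ be the span of all products of at most $b$ of the polynomials $\ell^k\gamma_k$, $k\ge1$.

**Lemma 2** *Assume (A1)–(A3) and let $s=p(p-1)/2$. There is an algebra $\mathcal B$ of polynomials in $\alpha$ that contains the constants, separates the points of $\{\ell>0\}$, and satisfies $\ell^s\mathcal B\subset\mathcal V_{s+p-1}$.*

**Proof.** Give $\alpha_j$ weight $j-1$, and let the weight of a polynomial be the largest weight of its monomials. For $i\ge2$, the $i$th Taylor coefficient of $q_\alpha$ is $\alpha_i$ plus an affine function of the $\alpha_j$ with $j<i$, where we set $\alpha_i=0$ for $i\notin S$. This affine function has weight less than $i-1$.

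The $k$th coefficient of the inverse of a series $u+\sum_{i\ge2}a_iu^i$ is a universal polynomial in the $a_i$, homogeneous of weight $k-1$. Hence $\gamma_k$ equals the coefficient $c_k$ of Proposition 1, evaluated at $a_i=\alpha_i$, plus terms of lower weight.

Let $M$ be a polynomial of weight $W$. By Proposition 1, its homogeneous part of weight $W$ is a linear combination of products $c_{k_1}\cdots c_{k_s}$ with $\sum_i k_i=s+W$. Replacing each $c_k$ by $\ell^k\gamma_k$ gives

$$\ell^{s+W}(M+\varepsilon)\in\mathcal V_s \tag{6}$$

for a polynomial $\varepsilon$ of weight less than $W$, with $\varepsilon=0$ if $W=0$. If $\ell$ is constant, induction on $W$ shows that $\mathcal V_s$ contains all polynomials, and we are done.

Otherwise, let $t\le p$ be the largest index such that $\alpha_t$ occurs in $\ell$. Use $\ell$ and the remaining variables $\tilde\alpha=(\alpha_j)_{j\ne t}$ as coordinates, with $\ell$ of weight $t-1$. This change of coordinates preserves the weight of every polynomial. Write $w(\kappa)$ for the weight of the monomial $\tilde\alpha^\kappa$, and define

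$$\mathcal B=\operatorname{span}\{\ell^e\tilde\alpha^\kappa:\ e\ge w(\kappa)\}.$$

This is an algebra. It contains $1$, $\ell$ and $\ell^{j-1}\alpha_j$ for $j\neq t$, so it separates the points of $\{\ell>0\}$.

Take a monomial $\ell^e\tilde\alpha^\kappa\in\mathcal B$ and write $e-w(\kappa)=it+h$ with $i\ge0$ and $0\le h\le t-1$. Apply (6) to $M=\ell^i\tilde\alpha^\kappa$. Its weight is $W=i(t-1)+w(\kappa)$, so that $W+i+h=e$. Multiplying by $h$ further factors $\ell=\ell\gamma_1$ yields

$$\ell^s\big(\ell^e\tilde\alpha^\kappa+\ell^{W+h}\varepsilon\big)\in\mathcal V_{s+p-1}.$$

Every monomial of $\ell^{W+h}\varepsilon$ has smaller weight than $\ell^e\tilde\alpha^\kappa$. It also lies in $\mathcal B$, because its exponent of $\ell$ is at least $W$ while its $\tilde\alpha$ part has weight less than $W$. Induction on the weight gives $\ell^s\mathcal B\subset\mathcal V_{s+p-1}$. ∎

**Proof of Theorem 2.** Let $b=s+p-1=(p^2+p-2)/2$, so that $r=b+4$ in the general case. Combine Lemma 1 with (5), absorbing the powers of $y_1-y_0$ into $\xi$. By Lemma 2,

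$$\int\xi(y_0,y_1)\,M(\alpha)\,\ell(\alpha)^sf(y_0)^2f(y_1)^2\,dg=0$$

for all continuous $\xi$ and all $M\in\mathcal B$. The functions $\xi(y_0,y_1)M(\alpha)$ span an algebra that contains the constants and separates the points of $\Theta$. By the Stone–Weierstrass theorem, the measure $\ell^sf(y_0)^2f(y_1)^2\,dg$ is zero. Its weight function is strictly positive, so $g=0$.

If the support is common, then $r=b$. For $h\le b$, the smooth function $\int\prod_{j\le h}f_\theta(x_j)\,dg$ vanishes on $[y_0,y_1]^h$. Differentiating at $(y_0,\dots,y_0)$ and using (5) shows that $g$ annihilates $\mathcal V_b$. Lemma 2 and the Stone–Weierstrass theorem again give $g=0$. ∎

For distributions on a compact interval $I$, let $\mathcal F_r$ be the span of the functions

$$\nu\mapsto\prod_{j=1}^r\int x^{k_j}\,d\nu(x),\qquad k_j\ge0 .$$

These spaces increase with $r$, and $\mu_N(\Pi)$ determines the expectation of every element of $\mathcal F_N$. The next lemma is a version of the flat extension argument for moment problems (Curto and Fialkow 1996). Versions of the case $r=1$ appear in Vandermeulen and Scott (2019) and Bergenstråhle et al. (2026, Proposition 2).

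**Lemma 3** *Let $\Pi$ be a law of distributions on $I$. If $\mathcal F_r$ is dense in $L^2(\Pi)$, then $\Pi$ is determined by $N$ observations for every $N\ge2r+2$.*

**Proof.** Suppose $\mu_N(\Pi')=\mu_N(\Pi)$. The first marginals agree, so $\Pi'$ is also carried by distributions on $I$. If $T\in\mathcal F_{r+1}$, then $T^2\in\mathcal F_N$. The identity map on $\mathcal F_{r+1}$ therefore extends to a linear isometry $U:L^2(\Pi)\to L^2(\Pi')$.

For $v\in\mathcal F_1$ and $T\in\mathcal F_r$ we have $U(vT)=v\,U(T)$. Since $v$ is bounded and $\mathcal F_r$ is dense, this identity holds for all $T\in L^2(\Pi)$. Thus $U(v_1\cdots v_k)=v_1\cdots v_k$ for every $k$ and all $v_j\in\mathcal F_1$. Taking inner products with $U1=1$ shows that these products have the same expectation under both laws. They span a dense subspace of the continuous functions on the compact space of distributions on $I$, so $\Pi'=\Pi$. ∎

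**Proof of Theorem 1.** Identify $\Pi$ with the law of $\theta$, and take $r$ as in Theorem 2. If $h\in L^2(\Pi)$ is orthogonal to $\mathcal F_r$, all moments of the compactly supported signed measure $\int\nu_\theta^{\otimes r}h\,d\Pi$ vanish. This measure is then zero, and Theorem 2 gives $h=0$. Lemma 3 applies, with $2r+2=p^2+p+8$ in general and $2r+2=p^2+p$ for a common support. ∎

**Proof of Theorem 3.** Let $V_1$ be the span of the polynomials $M_k(\theta)=\int_0^1(Q_0+\theta\phi_1)^k\,du$, $k\ge0$. Let $V_j$ be the span of products of $j$ elements of $V_1$. On $\Theta$, the space $V_j$ coincides with $\mathcal F_j$. Since $\int\phi_1^{2k}>0$, the polynomial $M_{2k}$ has degree exactly $2k$.

Suppose first that $V_2$ contains no polynomial of odd degree. Successively subtracting multiples of the $M_{2k}$ reduces any element of $V_2$ to zero, so $V_2=V_1$. Hence $V_1$ is an algebra. It separates the points of $\Theta$ because moments determine $\nu_\theta$, and it is therefore dense in $L^2(\Pi)$.

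Otherwise, $V_3$ contains polynomials of every even degree and of every sufficiently large odd degree. It has finite codimension among all polynomials, so its orthogonal complement in $L^2(\Pi)$ is finite-dimensional. If $h$ is orthogonal to $V_4$, then $hV_1$ lies in this complement. Since $V_1$ is infinite-dimensional, $hv=0$ almost surely for some nonzero polynomial $v$. The law of $\theta$ has no atoms, so $h=0$.

In both cases $\mathcal F_4$ is dense, and Lemma 3 gives the result. ∎

**Proof of Proposition 2.** For $|t|\le1/2$, the distribution function $F_t(x)=x+tx^2(1-x)$ on $[0,1]$ has an analytic density bounded below by $1/2$. It is affine in $t$, so the law of $N$ observations depends only on the first $N$ moments of $t$.

Let $\Pi_\infty$ correspond to the uniform law of $t$ on $[-1/2,1/2]$. Let $\Pi_p$ correspond to its Gaussian quadrature rule, which has $p$ nodes $t_1,\dots,t_p$, positive weights and the same moments up to order $2p-1$. Then $\mu_{2p-1}(\Pi_p)=\mu_{2p-1}(\Pi_\infty)$ although $\Pi_p\ne\Pi_\infty$. Since $p$ is arbitrary, this proves (b).

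By Lagrange inversion, the coefficient of $u^j$ in $F_t^{-1}(u)$ is

$$j^{-1}[x^{j-1}]\{1+tx(1-x)\}^{-j},$$

a polynomial in $t$ of degree exactly $j-1$. The first $p$ coefficients of $F_{t_1}^{-1},\dots,F_{t_p}^{-1}$ therefore form a nonsingular matrix. Hence $\Pi_p$ satisfies (A1), (A2) and (1) with $m=p-1$ and $d=p$, which proves (a). ∎

**Proof of Corollary 1.** The variable $\Delta(\hat\mu_n,\mu_N(\Pi))$ has mean at most $n^{-1/2}$, and changing one block changes it by at most $2/n$. By McDiarmid's inequality and the Borel–Cantelli lemma, it is eventually at most $n^{-1/4}$ almost surely. Then $\Pi$ itself is a candidate, so that $\hat m\le m$ and $\Delta(\mu_N(\hat\Pi_n),\mu_N(\Pi))\le2n^{-1/4}$.

The laws of random distributions on $I$ form a weakly compact set, on which $\mu_N$ is continuous. Every limit point $\Pi'$ of $\hat\Pi_n$ satisfies $\mu_N(\Pi')=\mu_N(\Pi)$ and therefore equals $\Pi$. This proves weak convergence.

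The quantile map into $L^2(0,1)$ is bounded and continuous on distributions on $I$. Hence the mean quantile functions converge in $L^2$ and the covariance operators converge in Hilbert–Schmidt norm. The limit has rank $m$, so $\hat m=m$ eventually, and the projections onto the ranges converge. We may thus choose orthonormal bases with $\hat e_j\to e_j$. Then $\hat\eta\to\eta$ uniformly over distributions on $I$, which gives convergence of the laws. The last assertion follows because projection onto a closed convex set is 1-Lipschitz. ∎

**Proof of Corollary 2.** Consider two models with the same observable law. By Theorem 1 or Theorem 3, they have the same $\Pi$. The proofs of these theorems also show that $\mathcal F_N$ is dense in $L^2(\Pi)$. For a Borel set $D$, the observable law determines $E\{T(\nu)1_{\{Z\in D\}}\}$ for all $T\in\mathcal F_N$. It therefore determines $P(Z\in D\mid\nu)$, and hence the law of $(\nu,Z)$.

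For two random distributions $\nu$ and $\tilde\nu$, apply this first to $\nu$, with $Z$ the sample from $\tilde\nu$. Then apply it to $\tilde\nu$, with $Z=\nu$. ∎

## References

M. Arellano and S. Bonhomme. Nonlinear panel data estimation via quantile regressions. *The Econometrics Journal*, 19(3):C61–C94, 2016.

L. Bergenstråhle, S. Yeung-Levy, and E. Lundberg. Overlap matching: Learning to measure information from grouped observations. arXiv:2612.20361, 2026.

N. Bourarach, G. Heck, and V. Patilea. Minimax rates for Wasserstein barycenters and quantile covariance kernels: Three sampling regimes. arXiv:2612.35086, 2026.

A. Cloninger, K. Hamm, V. Khurana, and C. Moosmüller. Linearized Wasserstein dimensionality reduction with approximation guarantees. *Applied and Computational Harmonic Analysis*, 74:101718, 2025.

R. E. Curto and L. A. Fialkow. Solution of the truncated complex moment problem for flat data. *Memoirs of the American Mathematical Society*, 119(568), 1996.

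Á. Gajardo and H.-G. Müller. Global Fréchet manifold learning for random objects, with application to low-dimensional Wasserstein representations of distributional data. *Journal of Machine Learning Research*, 27:1–49, 2026.

I. M. Gessel. Lagrange inversion. *Journal of Combinatorial Theory, Series A*, 144:212–249, 2016.

K. Hamm, N. Henscheid, and S. Kang. Wassmap: Wasserstein isometric mapping for image manifold learning. *SIAM Journal on Mathematics of Data Science*, 5(2):475–501, 2023.

Y. Hu and S. M. Schennach. Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76(1):195–216, 2008.

I. Kotlarski. On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, 20(1):69–76, 1967.

J. Peng, F. Stijven, L. Wang, and P. B. Gilbert. Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling. arXiv:2606.10096, 2026.

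A. Petersen and H.-G. Müller. Fréchet regression for random objects with Euclidean predictors. *The Annals of Statistics*, 47(2):691–719, 2019.

A. Petersen, C. Zhang, and P. Kokoszka. Modeling probability density functions as data objects. *Econometrics and Statistics*, 21:159–178, 2022.

R. A. Vandermeulen and C. D. Scott. An operator theoretic approach to nonparametric mixture models. *The Annals of Statistics*, 47(5):2704–2733, 2019.
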